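\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lest}{\le_{\rm st}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Stochastic ordering of network flows: cut conditions, a spectral threshold for finite networks, and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leskel\"a proved that the flows of two open linear Markov networks are strongly ordered when their rates satisfy certain monotonicity conditions. We weaken these to cut conditions that apply to any directed graph, including two-way links and a common state-independent routing. For finite irreducible networks we then dispense with monotonicity. A ratio of Perron eigenvalues gives a threshold $c_*$ such that a counting flow of one network is dominated, as a process and up to an additive constant, by that of the other run at speed $c$ if $c>c_*$, and is not if $c<c_*$. When the first network starts in equilibrium, the constant can be dropped after a deterministic time. Finally, ordering of every link flow from time zero and from every common initial state is undecidable for finite, possibly reducible, linear networks.
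\end{abstract}

\section{Introduction}

\subsection{Stochastic ordering of network flows}

A throughput bound is most useful when it holds for whole trajectories, since it then controls tail probabilities and passage times as well as means. Leskel\"a \cite[Theorem 3.1]{Les14} obtained such bounds for open linear networks, where jobs enter node $1$ at rate $\lambda(x)$ and move on from node $i$ at rate $\mu_i(x)$. He assumed that the rates of two such networks satisfy
\begin{equation}\label{eq:old}
\begin{aligned}
 x_1\ge x_1' &\implies \lambda(x)\le\lambda'(x'),\\
 x_i\le x_i',\ x_{i+1}\ge x_{i+1}' &\implies \mu_i(x)\le\mu_i'(x') \qquad (1\le i<n),\\
 x_n\le x_n' &\implies \mu_n(x)\le\mu_n'(x'),
\end{aligned}
\end{equation}
and concluded that the numbers of jobs that have crossed a link $\ell$ satisfy
\begin{equation}\label{eq:concl}
 (F_\ell(t))_{t\ge0}\lest(F'_\ell(t))_{t\ge0}
 \quad\text{for all $\ell$ and all common initial laws.}
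\end{equation}
He asked how far \eqref{eq:old} is necessary, and what can be said about two-way flows and other topologies. This paper addresses both questions.

Theorem~\ref{thm:cut} extends his theorem to arbitrary graphs, and its hypothesis is strictly weaker than \eqref{eq:old} already on a line. When the state space is a finite box and links are not grouped by routing, that hypothesis is also necessary for the ordering to survive all increases of the forward rates of the second network (Theorem~\ref{thm:converse}).

The main result, Theorem~\ref{thm:threshold}, assumes no monotonicity and no particular topology, but it requires finite irreducible networks. For a counting flow $A$, such as the number of accepted jobs, let $\Lambda(\theta)=\lim t^{-1}\log\E e^{\theta A(t)}$, and put
\[
 c_*=\sup_{\theta\ne0}\Lambda(\theta)/\Lambda'(\theta).
\]
Primes always refer to the second network and never denote derivatives. If $c_*<1$, then $(A(t))_{t\ge0}\lest(K+A'(t))_{t\ge0}$ for some constant $K$. If moreover the initial law of the first network has full support, then $(A(t))_{t\ge t_0}\lest(A'(t))_{t\ge t_0}$ for some deterministic $t_0$. If $c_*>1$, both statements fail for all $K$ and $t_0$. Theorem~\ref{thm:signed} gives a version for signed flows. In contrast, the exact property \eqref{eq:concl} is undecidable for finite linear networks that are allowed to be reducible (Theorem~\ref{thm:undec}).

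Earlier pathwise comparisons rest on local monotonicity. This is so for the event counts of Glasserman and Yao \cite{GY}, for queueing networks \cite{SY}, for general Markov processes \cite{Les10,Massey}, and for reaction networks \cite{Campos,CCS}. Theorem~\ref{thm:cut} belongs to this line of work. It combines the coupling of \cite{Les14} with routing decisions sampled in advance, as in \cite{BF}. To our recollection, net flows on two-way lines also appear in the slides \cite{Slides}.

The closest predecessor of Theorem~\ref{thm:threshold} is the theorem of Aubrun and Nechita \cite{AN}, that strictly ordered cumulant generating functions order sums of i.i.d.\ variables at each large time; see also \cite{Fritz,MPST}. Lemma~\ref{lem:tail} adapts their large deviation argument. The new step is a single coupling of two Markov chains that controls all times at once. Probabilistic automata have been used to prove undecidability for comparisons of labelled processes, for example in \cite{Pedersen}. Our reduction has to work with unlabelled jump times on a line.

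\subsection{Motivating example}\label{sec:example}

Take two queues in series, each with room for one job, and let all rates equal one. Jobs that find queue~1 full are lost, and server~1 pauses while queue~2 is full. The balanced model of van Dijk and van der Wal \cite{DW} also rejects arrivals while queue~2 is full. By \cite{Les14} its flows are a lower bound for those of the original system. How much faster must the balanced model run to give an \emph{upper} bound?

Condition \eqref{eq:old} fails at every speed, because only the original system accepts jobs in state $(0,1)$. A Markov coupling needs a speed of at least $2$, even if an additive constant is allowed. Comparing long-run throughputs suggests $6/5$. Section~\ref{sec:app} shows that the true threshold is $2^{1/3}$.

\section{Network population processes}

\subsection{Markov dynamics and flow balance}

We use the model of \cite{Les14}. The nodes are $N=\{1,\dots,n\}$, node $0$ is the outside, and $L$ is a set of ordered pairs of distinct elements of $N\cup\{0\}$. For $\ell=(i,j)$ put $\partial\ell=e_j-e_i$, where $e_i$ is the $i$-th unit vector and $e_0=0$. A \emph{population process} is a nonexplosive Markov jump process $X$ on a set $S\subset\Z_+^N$ that jumps from $x$ to $x+\partial\ell$ at rate $\alpha_\ell(x)$. If $F_\ell(t)$ is the number of jumps across $\ell$ during $(0,t]$, then
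\begin{equation}\label{eq:balance}
 X(t)=X(0)+\sum_{\ell\in L}F_\ell(t)\,\partial\ell .
\end{equation}
We compare $X$ with a process $X'$ on the same graph, whose state space $S'$ may differ from $S$. The \emph{open linear network} has the links $(0,1),(1,2),\dots,(n,0)$.

\subsection{Stochastic ordering and coupling}

We write $(A(t))\lest(A'(t))$ if all finite-dimensional distributions are ordered with respect to coordinatewise increasing test functions. For right-continuous processes with left limits, this is equivalent to the existence of a coupling in which $A(t)\le A'(t)$ for all $t$ almost surely \cite{KKO}. The word `increasing' is used in the weak sense.

A \emph{Markov coupling} of two jump processes is specified by joint transition rates that have the correct marginals in every joint state. In the \emph{marching soldiers coupling}, each step is taken jointly at the smaller of its two rates, and by the faster process alone at the remaining rate.

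\subsection{Tilted generators}\label{sec:tilt}

Let $X$ be irreducible and $S$ finite. Given weights $w\in\R^L$, consider the flow $A(t)=\sum_\ell w_\ell F_\ell(t)$. Let $Q_\theta$ be the generator of $X$ with each off-diagonal entry $\alpha_\ell(x)$ multiplied by $e^{\theta w_\ell}$, and let $\Lambda(\theta)$ be its largest real eigenvalue. We have $\E_xe^{\theta A(t)}=(e^{tQ_\theta}\mathbf 1)(x)$, so the Perron--Frobenius theorem gives
\begin{equation}\label{eq:mgf}
 C_\theta^{-1}e^{t\Lambda(\theta)}\le\E e^{\theta A(t)}\le C_\theta e^{t\Lambda(\theta)}
\end{equation}
for all $t$ and all initial laws. The function $\Lambda$ is smooth and convex, $\Lambda(0)=0$, and its slope at zero is the almost sure limit of $A(t)/t$.

We call $A$ a \emph{counting flow} if $w\in\{0,1\}^L$ and this limit is positive. Then $\Lambda$ is increasing and has the sign of $\theta$, and $|\Lambda(\theta)|\ge\delta(|\theta|\wedge1)$ for some $\delta>0$.

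\section{General networks with monotone rates}

\subsection{Strong ordering of flows}

Split $L$ into \emph{forward links} $L^+$ and \emph{return links} $L^-$, where every return link is the reverse $\bar\ell$ of a forward link $\ell$. The net flow on $\ell\in L^+$ is $G_\ell=F_\ell-F_{\bar\ell}$ if $\bar\ell\in L^-$, and $G_\ell=F_\ell$ otherwise. Partition $L^+$ into \emph{channels}, so that each link with a return link is a channel by itself. We assume that
\[
 \alpha_\ell(x)=p_\ell\,\mu_\Gamma(x),\qquad \alpha'_\ell(x)=p_\ell\,\mu'_\Gamma(x)
 \qquad\text{for $\ell$ in channel $\Gamma$},
\]
where the routing probabilities $p_\ell>0$ sum to one over each channel. This is no restriction if all channels are single links. Let $\nu_\Gamma(x)$ be the rate of the return link of $\Gamma$, or zero if there is none.

Put $x_0=-\sum_{i\in N}x_i$. We write $x\preceq_\Gamma x'$ if $\sum_{i\in J}x_i\le\sum_{i\in J}x'_i$ for every set $J\subset N\cup\{0\}$ that no link of $L^+\setminus\Gamma$ leaves. By Gale's feasibility theorem \cite{Gale}, this holds if and only if
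\begin{equation}\label{eq:gale}
 x'-x=\sum_{\ell\in L^+\setminus\Gamma}g_\ell\,\partial\ell
 \qquad\text{for some integers } g_\ell\ge0 .
\end{equation}

\begin{theorem}\label{thm:cut}
Assume that for all channels $\Gamma$ and all $x\in S$, $x'\in S'$,
\begin{equation}\label{eq:cut}
 x\preceq_\Gamma x'\implies\mu_\Gamma(x)\le\mu'_\Gamma(x')\ \text{ and }\ \nu_\Gamma(x)\ge\nu'_\Gamma(x').
\end{equation}
If $X(0)$ and $X'(0)$ have the same law, then the vectors of net flows satisfy $(G(t))_{t\ge0}\lest(G'(t))_{t\ge0}$.
\end{theorem}

\begin{proof}
Sample a common initial state $y$ and, independently for each channel, an i.i.d.\ list of its links with law $p$. For a vector $z$ of channel counts, let $\mathsf G_\ell(z)$ be the number of times $\ell\in\Gamma$ occurs among the first $z_\Gamma$ entries of the list of $\Gamma$. For a single-link channel put $\mathsf G_\ell(z)=z_\Gamma$, which may be negative. Let $\mathsf x(z)=y+\sum_\ell\mathsf G_\ell(z)\partial\ell$.

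Given $y$ and the lists, let $Z$ start at zero, and let $Z_\Gamma$ step up at rate $\mu_\Gamma(\mathsf x(Z))$ and down at rate $\nu_\Gamma(\mathsf x(Z))$. Unread list entries are independent of the past, so after averaging over the lists $(\mathsf x(Z),\mathsf G(Z))$ has the law of $(X,G)$. Define $Z'$ from the same lists, and let $(Z,Z')$ follow the marching soldiers coupling.

Suppose that $z\le z'$ and $z_\Gamma=z'_\Gamma$. Then $\mathsf G(z')-\mathsf G(z)$ is nonnegative and vanishes on $\Gamma$, so $\mathsf x(z)\preceq_\Gamma\mathsf x(z')$ by \eqref{eq:gale}. By \eqref{eq:cut}, $Z_\Gamma$ cannot step up alone and $Z'_\Gamma$ cannot step down alone. Hence $Z\le Z'$ at all times, and so $\mathsf G(Z)\le\mathsf G(Z')$.
\end{proof}

On the open linear network take $L^+=L$ and single-link channels. For the link leaving node $i\in\{0,\dots,n\}$, the relation $x\preceq x'$ means that
\[
 \sum_{j=k}^i x_j\le\sum_{j=k}^i x_j'\quad(1\le k\le i),\qquad
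 \sum_{j=i+1}^k x_j\ge\sum_{j=i+1}^k x_j'\quad(i<k\le n).
\]
The premises in \eqref{eq:old} retain only the cases $k=i$ and $k=i+1$. Thus Theorem~\ref{thm:cut} contains Leskel\"a's theorem. To see that it is stronger, take $n=2$, $S=S'=\Z_+^2$, $\mu_i=\mu_i'=1(x_i>0)$, and the admission rules $\lambda=1(x_1+x_2<2)$ and $\lambda'=1(x_1+x_2<3)$. Then \eqref{eq:cut} holds, but \eqref{eq:old} fails for $x=(0,0)$ and $x'=(0,3)$.

\subsection{Necessity of the cut conditions}

\begin{theorem}\label{thm:converse}
Let all channels be single links, and let $S=S'=\prod_i\{0,\dots,s_i\}$ with $1\le s_i<\infty$. Then \eqref{eq:cut} holds if and only if $G_\ell(t)\lest G''_\ell(t)$ for all $\ell\in L^+$, all $t$, all common initial states, and all population processes $X''$ on $S$ with $\mu''\ge\mu'$ and $\nu''=\nu'$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:cut} passes from $X'$ to $X''$, so Theorem~\ref{thm:cut} gives one direction. For the other, let $\Gamma=\{\ell\}$ and $x\preceq_\Gamma x'$.

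We first join $x$ to $x'$ inside $S$ by moves across links of $L^+\setminus\Gamma$. If $x\ne x'$, the flow $g$ in \eqref{eq:gale} contains a simple path from a node $i$ with $x_i>x_i'$ to a node $j$ with $x_j<x'_j$. Regard node $0$ as never empty and never full. One job can be transferred from $i$ to $j$ inside $S$, using each link of the path once. Indeed, if the second node of the path is not full, move a job there and continue by induction on the length. If it is full, treat the rest of the path first and use the first link last. Induction on $\sum g_\ell$, followed by the removal of loops, gives distinct states $x=y_0,\dots,y_k=x'$ joined by such moves.

For small $t$, obtain $X''$ from $X'$ by adding extra jumps $y_{j-1}\to y_j$ at rate $t^{-2}$, and start it at $x$. Call the other jumps ordinary. Their total rate is bounded uniformly in $t$. Outside an event of probability $O(t^2)$, the process reaches $x'$ before its first ordinary jump and makes at most one ordinary jump by time $t$. The $k$ extra jumps take expected time $O(t^2)$. Extra jumps do not affect $G''_\ell$, and none starts from $x'$. Therefore
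\[
 \pr(G''_\ell(t)\ge1)=\mu'_\Gamma(x')t+O(t^2),\qquad
 \pr(G''_\ell(t)\le-1)=\nu'_\Gamma(x')t+O(t^2).
\]
For $X$ started at $x$ the same expansions hold with $\mu_\Gamma(x)$ and $\nu_\Gamma(x)$. Letting $t\to0$ gives \eqref{eq:cut}.
\end{proof}

\section{Finite networks with arbitrary rates}\label{sec:finite}

Throughout this section $X$ and $X'$ are irreducible with finite state spaces, and $A,A'$ are their flows for a weight vector $w$.

\subsection{Comparison of tails}

Consider the condition
\begin{equation}\label{eq:strict}
 \sgn(\theta)\bigl(\Lambda'(\theta)-\Lambda(\theta)\bigr)\ge\varepsilon\,(|\theta|\wedge1)\bigl(1+|\Lambda(\theta)|\bigr)
 \qquad\text{for all }\theta\in\R .
\end{equation}
Let $\gamma\ge1$ exceed all total jump rates of both networks. The uniformized chain $Y$ has transition matrix $P=\mathrm{Id}+Q_0/\gamma$, which is irreducible with positive diagonal. A step across $\ell$ has weight $w(x,y)=w_\ell$, and $w(x,x)=0$. Let $W_m$ be the total weight of the first $m$ steps, and put $\|w\|=\max_\ell|w_\ell|$.

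The matrix $P(x,y)e^{\theta w(x,y)}$ has spectral radius $e^{\psi(\theta)}$, where $\psi=\log(1+\Lambda/\gamma)$. Since $0<\gamma+\Lambda\le\gamma(1+|\Lambda|)$, condition \eqref{eq:strict} with $\varepsilon>0$ implies
\begin{equation}\label{eq:psi}
 \sgn(\theta)\bigl(\psi'(\theta)-\psi(\theta)\bigr)\ge\varepsilon_1(|\theta|\wedge1),
 \qquad \varepsilon_1=\log(1+\varepsilon/\gamma)>0 .
\end{equation}
In particular, the limits $v=\lim W_m/m$ and $v'=\lim W'_m/m$ satisfy $v<v'$.

The next lemma compares upper tails all the way to the largest possible value. This requires corrections at the endpoints, and it will be important that these telescope.

\begin{lemma}\label{lem:tail}
Assume \eqref{eq:psi} and let $b>v$. There are functions $h:S\to\R$, $h':S'\to\R$ and an integer $m_0$ such that, for all large multiples $m$ of $m_0$, the variables
\[
 U=W_m+h(Y_m)-h(Y_0),\qquad U'=W'_m+h'(Y'_m)-h'(Y'_0)
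\]
satisfy $4\,\pr_x(U\ge u)\le\pr_{x'}(U'\ge u)$ for all $x\in S$, $x'\in S'$ and $u\ge bm$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the largest average weight per step of a cycle of $Y$. Let $h(x)$ be the maximum of $\sum(w-\kappa)$ over finite paths of $Y$ from $x$. It is finite because no cycle contributes a positive amount. Every possible step satisfies
\[
 \tilde w(x,y):=w(x,y)+h(y)-h(x)\le\kappa ,
\]
so $U\le\kappa m$. We may therefore assume $b\le\kappa$.

Let $P_\circ$ retain the entries of $P$ with $\tilde w=\kappa$. These include all steps of a maximizing cycle, so $P_\circ$ has spectral radius $\rho>0$. The matrix $P(x,y)e^{\theta(\tilde w(x,y)-\kappa)}$ has spectral radius $e^{\psi(\theta)-\theta\kappa}$ and decreases to $P_\circ$ as $\theta\to\infty$. Hence $\theta\kappa-\psi(\theta)$ increases to $-\log\rho$, and the function
\[
 I(a)=\sup_{\theta\ge0}\,(\theta a-\psi(\theta))
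\]
has $I(\kappa)=-\log\rho$. Being increasing, convex and lower semicontinuous, $I$ is continuous on $(-\infty,\kappa]$. It is strictly positive for $a>v$.

Define $\kappa',P'_\circ,\rho',I'$ in the same way for $Y'$; the function $h'$ of the statement will be chosen differently. Since $\psi(\theta)/\theta\to\kappa$, \eqref{eq:psi} gives $\kappa\le\kappa'$. For $a\in[b,\kappa]$ choose $\theta_0\in(0,1]$ with $\theta a-\psi(\theta)\le I(a)/2$ on $[0,\theta_0]$. Then \eqref{eq:psi} yields
\[
 I'(a)\le\max\{I(a)/2,\ I(a)-\varepsilon_1\theta_0\}<I(a).
\]
By uniform continuity there are $\delta>0$ and points $b=a_0\le\dots\le a_k=\kappa$, with $k\ge1$, such that $I'(a_j)+3\delta\le I(a_{j-1})$ for $1\le j\le k$. Chernoff's bound, with one fixed $\theta$ for each $j$, gives a constant $C$ such that for all $x$ and $m$,
\begin{equation}\label{eq:upper}
 \pr_x(U\ge a_{j-1}m)\le Ce^{-m(I'(a_j)+2\delta)} .
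\end{equation}

For the lower bound, choose a state $z$ in an irreducible block of $P'_\circ$ with spectral radius $\rho'$, and let $r_m(a)=\pr_z(W'_m\ge am,\ Y'_m=z)$. We claim that
\begin{equation}\label{eq:return}
 \limsup_{m\to\infty}m^{-1}\log r_m(a)\ge-I'(a)\qquad(a\le\kappa').
\end{equation}
For $a=\kappa'$ this follows from $r_m(\kappa')\ge(P'_\circ)^m(z,z)$. For $a<\tilde a<\kappa'$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} applies because $\psi'$ is finite and differentiable. Together with the continuity of $I'$, it gives $\liminf m^{-1}\log\pr_z(W'_m>\tilde am)\ge-I'(\tilde a)$. From any state the chain is at $z$ after $|S'|$ further steps with probability bounded away from zero, and these steps have bounded weight. Letting $\tilde a\downarrow a$ proves \eqref{eq:return}.

Since $r_{m+m'}\ge r_mr_{m'}$, there is $m_0\ge|S'|$ such that $r_m(a_j)\ge e^{-m(I'(a_j)+\delta)}$ for all $j$ and all multiples $m$ of $m_0$. Put $h'(z)=0$ and $h'(x')=-2m_0\|w\|$ for $x'\ne z$. From $x'\ne z$ the chain is at $z$ after $m_0$ steps with probability at least some $\eta\in(0,1]$. If it then realizes the event defining $r_{m-m_0}(a_j)$, we have
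\[
 U'\ge-m_0\|w\|+a_j(m-m_0)+2m_0\|w\|\ge a_jm,
\]
because $|a_j|\le\|w\|$. So for every $x'$, including $z$,
\begin{equation}\label{eq:lower}
 \pr_{x'}(U'\ge a_jm)\ge\eta\, e^{-m(I'(a_j)+\delta)} .
\end{equation}
Once $\eta e^{m\delta}\ge4C$, the bounds \eqref{eq:upper} and \eqref{eq:lower} prove the assertion for $u\in[a_{j-1}m,a_jm]$. For $u>\kappa m$ it is trivial.
\end{proof}

\subsection{Strong ordering with a head start}

\begin{theorem}\label{thm:signed}
Let $X,X'$ be finite and irreducible, and let $w\in\R^L$. If \eqref{eq:strict} holds for some $\varepsilon>0$, then there is an integer $K\ge0$ such that, for all initial laws,
\begin{equation}\label{eq:head}
 (A(t))_{t\ge0}\lest(K+A'(t))_{t\ge0}.
\end{equation}
Conversely, if \eqref{eq:head} holds for some $K$ and some initial laws, then \eqref{eq:strict} holds with $\varepsilon=0$.
\end{theorem}

\begin{proof}
The converse follows from \eqref{eq:mgf}, because $\sgn(\theta)e^{\theta a}$ is increasing in $a$.

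For the direct part we couple $Y$ and $Y'$ in blocks of $m$ steps. Typical blocks gain an amount of order $m$ for $Y'$. A run of blocks in which $Y$ is unusually fast, or a run in which $Y'$ is unusually slow, costs only a bounded amount. The difficulty is that the two kinds of run might alternate, and we correlate neighbouring blocks to prevent this.

\emph{Choice of the block length.}
Fix $v<b<b'<v'$. Lemma~\ref{lem:tail} provides $U,U'$ with
\begin{equation}\label{eq:up}
 4\,\pr_x(U\ge u)\le\pr_{x'}(U'\ge u)\qquad(u\ge b'm).
\end{equation}
Condition \eqref{eq:psi} is unchanged if the chains are exchanged and $w$ is replaced by $-w$. So the lemma also provides $V=W_m+\tilde h(Y_m)-\tilde h(Y_0)$ and $V'=W'_m+\tilde h'(Y'_m)-\tilde h'(Y'_0)$ with
\begin{equation}\label{eq:down}
 4\,\pr_{x'}(V'\le u)\le\pr_x(V\le u)\qquad(u\le bm).
\end{equation}
Let $C>0$ bound the oscillations of $h,h',\tilde h,\tilde h'$; these functions do not depend on $m$. By the law of large numbers we can fix $m$ such that \eqref{eq:up} and \eqref{eq:down} hold, $(b'-b)m\ge4C$, and for all $x,x'$,
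\begin{equation}\label{eq:lln}
 \pr_x(W_m\le bm-2C)\ge\tfrac78,\qquad\pr_{x'}(W'_m\ge b'm+2C)\ge\tfrac78 .
\end{equation}

\emph{Splitting a block.}
Regard $\pr_x$ and $\pr_{x'}$ as laws of paths of $m$ steps, and define
\begin{align*}
 R_x&=\pr_x(\,\cdot\mid W_m\le bm), & H_x&=4\pr_x-3R_x,\\
 R'_{x'}&=\pr_{x'}(\,\cdot\mid W'_m\ge b'm), & H'_{x'}&=4\pr_{x'}-3R'_{x'} .
\end{align*}
All four are probability measures by \eqref{eq:lln}. We claim that
\[
 H_x(U\ge u)\le R'_{x'}(U'\ge u)\qquad\text{for all }u .
\]
For $u\le b'm-C$ the right side is one. For $|u-b'm|<C$, \eqref{eq:lln} shows that the left side is at most $4\cdot\frac18$ and the right side is at least $\frac78$. For $u\ge b'm+C$ the event $\{U'\ge u\}$ lies inside the conditioning event, so the claim follows from \eqref{eq:up} and $H_x\le4\pr_x$.

Thus $H_x$ and $R'_{x'}$ have a coupling with $U\le U'$. By the symmetric argument, based on \eqref{eq:down}, $R_x$ and $H'_{x'}$ have a coupling with $V\le V'$.

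\emph{Joining the blocks.}
Let $\sigma_j,\tau_j$, $j\ge0$, be independent uniform bits, and for $j\ge1$ put
\[
 \xi_j=\sigma_j\tau_j,\qquad\xi'_j=(1-\sigma_j)(1-\tau_{j-1}).
\]
Each of the sequences $(\xi_j)$ and $(\xi'_j)$ is i.i.d.\ Bernoulli with mean $1/4$, and
\begin{equation}\label{eq:coins}
 \xi_j\xi'_j=0,\qquad\xi_j\xi'_{j+1}=0 .
\end{equation}
Given the bits, generate the blocks successively. From the current states $x,x'$, draw block $j$ as follows.
\begin{itemize}
\item If $\xi_j=1$ (a \emph{high} block), use the coupling of $H_x$ and $R'_{x'}$ with $U\le U'$.
\item If $\xi'_j=1$ (a \emph{low} block), use the coupling of $R_x$ and $H'_{x'}$ with $V\le V'$.
\item Otherwise (a \emph{plain} block), use $R_x$ and $R'_{x'}$ independently.
\end{itemize}
Given all the bits and all earlier blocks, block $j$ of $Y$ has law $H_x$ or $R_x$ according to $\xi_j$ alone. The $\xi_j$ are independent and $\frac14H_x+\frac34R_x=\pr_x$, so $Y$ has its correct law. The same holds for $Y'$.

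Consider the lead $W'-W$ at the ends of blocks. A plain block increases it by at least $(b'-b)m\ge4C$. Over consecutive high blocks the terms $h,h'$ telescope, so the lead falls by at most $2C$ in total. The same is true of consecutive low blocks. By \eqref{eq:coins} a high block is never followed by a low one. Any stretch without plain blocks is therefore a run of low blocks followed by a run of high blocks, and it costs at most $4C$. By induction the lead is nonnegative after every plain block, and at least $-4C$ after every block. Consequently
\[
 W_k\le W'_k+4C+2m\|w\|\qquad\text{for all }k .
\]
Running both chains at the points of one independent Poisson process of rate $\gamma$ proves \eqref{eq:head}.
\end{proof}

\subsection{The threshold for counting flows}

The following is our main result.

\begin{theorem}\label{thm:threshold}
Let $X,X'$ be finite and irreducible, let $A,A'$ be counting flows, and put $c_*=\sup_{\theta\ne0}\Lambda(\theta)/\Lambda'(\theta)\in(0,\infty]$.
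\begin{enumerate}[(i)]
\item If $c>c_*$, there is an integer $K\ge0$ such that $(A(t))_{t\ge0}\lest(K+A'(ct))_{t\ge0}$ for all initial laws.
\item If $c>c_*$ and the law of $X(0)$ has full support, as it does in equilibrium, there is $t_0<\infty$ such that $(A(t))_{t\ge t_0}\lest(A'(ct))_{t\ge t_0}$ for every law of $X'(0)$.
\item If $0<c<c_*$, then for every $K$ and all initial laws, the relation $A(t)\lest K+A'(ct)$ fails for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiplying the rates of $X'$ by $c$ replaces $\Lambda'$ by $c\Lambda'$ and $c_*$ by $c_*/c$. So we may take $c=1$ in each part.

(i) If $c_*<1$, the left side of \eqref{eq:strict} is at least $(c_*^{-1}-1)|\Lambda(\theta)|$. With $\delta$ as in Section~\ref{sec:tilt}, we have $(|\theta|\wedge1)(1+|\Lambda|)\le(1+\delta^{-1})|\Lambda|$. Hence Theorem~\ref{thm:signed} applies.

(ii) We prove slightly more: for every integer $D\ge0$ there are $t_0$ and a coupling in which
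\begin{equation}\label{eq:extra}
 A(t)=0\quad\text{or}\quad A(t)+D\le A'(t)\qquad\text{for each }t\ge t_0 .
\end{equation}
Fix $r\in(c_*,1)$, and let $K$ be given by (i) for speed $r$. Let $T$ be the first jump time of $A$, and let $T'$ be the time at which $A'$ reaches $K+D+1$.

The matrix $Q_{-\infty}=\lim_{\theta\to-\infty}Q_\theta$ generates $X$ killed at time $T$. It has the eigenvalue $\Lambda(-\infty)<0$, with an eigenvector $\phi\ne0$ that satisfies $0\le\phi\le1$. Hence
\[
 \pr(T>t)\ge\E\phi(X(0))\,e^{t\Lambda(-\infty)},
\]
and the constant is positive by the assumption of full support. Since $|\Lambda'|\ge|\Lambda|/c_*$, some $\theta<0$ has $\Lambda'(\theta)<\Lambda(-\infty)$. By \eqref{eq:mgf},
\[
 \pr(T'>t)=\pr(A'(t)\le K+D)\le e^{|\theta|(K+D)}C'_\theta\,e^{t\Lambda'(\theta)} .
\]
Therefore $T'\lest\max(T,t_1)$ for some constant $t_1\ge0$.

Couple the paths of $X$ up to $T$ and of $X'$ up to $T'$ so that $T'\le\max(T,t_1)$. By the strong Markov property, we may continue them from $X(T)$ and $X'(T')$ with the coupling given by (i) for speed $r$. Then
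\[
 A(t)+D\le A'\bigl(T'+r(t-T)\bigr)\qquad(t\ge T).
\]
For $t\ge\max(T,t_0)$, where $t_0=t_1/(1-r)$, the argument of $A'$ is at most $t$. This is clear if $T'\le T$, and otherwise it is at most $t_1+rt\le t$. As $A(t)=0$ for $t<T$, we obtain \eqref{eq:extra}.

(iii) If $c_*>1$, some $\theta$ has $\sgn(\theta)(\Lambda(\theta)-\Lambda'(\theta))>0$. By \eqref{eq:mgf}, the increasing function $\sgn(\theta)e^{\theta a}$ contradicts the ordering for all large $t$.
\end{proof}

\section{Open linear networks}

\subsection{Joint ordering without monotonicity}

\begin{corollary}\label{cor:line}
Let $X,X'$ be finite irreducible open linear networks, each with at least two states. Then $c_*$ is finite and is the same for all links. If $c>c_*$ and the law of $X(0)$ has full support, then the vectors of all link flows satisfy $(F(t))_{t\ge t_0}\lest(F'(ct))_{t\ge t_0}$ for some $t_0<\infty$.
\end{corollary}

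\begin{proof}
Let $A=\sum_\ell F_\ell$. By \eqref{eq:balance}, the flows on adjacent links differ by a bounded amount. So $|(n+1)F_\ell-A|\le B$ in both networks for some integer $B$. By \eqref{eq:mgf}, the eigenvalue for each link is $\Lambda(\theta/(n+1))$, where $\Lambda$ belongs to $A$. All links therefore have the same threshold as $A$.

The row sums of $Q_\theta$ for $A$ are $q(x)(e^\theta-1)$, where $q(x)>0$ is the total jump rate. The eigenvalue lies between the extreme row sums, so $c_*\le\max q/\min q'$. The joint ordering follows from \eqref{eq:extra} with $D=2B$.
\end{proof}

\subsection{Undecidability of exact ordering}

We use a theorem of Hirvensalo, in the form proved in \cite[Theorem 6]{Rote}. Given rational stochastic $20\times20$ matrices $M_0,M_1$, let $p(a)$ be the $(2,1)$ entry of $M_{a_1}\cdots M_{a_k}$ for a binary word $a=a_1\cdots a_k$. \emph{No algorithm decides whether $p(a)\le1/20$ for all words $a$.} Thus $p(a)$ is the probability that an automaton started in state $2$ ends in state $1$.

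\begin{theorem}\label{thm:undec}
There is an integer $n$ for which no algorithm decides \eqref{eq:concl}, given the rational rates of two open linear networks on $\{0,\dots,6\}^n$, not necessarily irreducible. This remains true if the two networks differ only in the arrival rate at a single state.
\end{theorem}

\begin{proof}
\emph{A hidden chain.}
Given $M_0,M_1$ and a flag $\varphi\in\{0,1\}$, consider the following experiment. Draw symbols uniformly from $\{0,1,\mathrm{stop}\}$ until stop appears, and run the automaton on the resulting word $a=a_1\cdots a_k$. Then draw a bit $\chi$. If $\varphi=0$, it indicates that the automaton is in state $1$. If $\varphi=1$, it is an independent Bernoulli variable with mean $1/20$.

The experiment emits a sequence of \emph{speeds}: first $2$; then $1,2$ for each letter $0$ and $2,1$ for each letter $1$; then one more $2$ if $\chi=1$; and finally $0$. The $j$-th speed is a function $r(\sigma_j)$ of a Markov chain $(\sigma_j)$ with rational transition probabilities. This chain stores the flag, the state of the automaton, the current letter and its place in the pattern just described. Its state set does not depend on $M_0,M_1$. Encode the states as vectors in $\{\pm1\}^d$, and reserve one further vector, called \emph{start}.

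\emph{The networks.}
Let $n=8d+1$. We call $(0,1)$ the arrival link and $(n,0)$ the clock link. Group the other $8d$ links into pairs $(\ell,\ell^*)$, called \emph{registers}, and divide these into two banks of $2d$ registers. The value of a register is its initial value plus $F_\ell-F_{\ell^*}$. One move writes $\pm1$ into a register of value zero, and one move erases it again.

A bank stores $s\in\{\pm1\}^d$ if its values are $(\eta_1,\eta_1s_1,\dots,\eta_d,\eta_ds_d)$ for some signs $\eta_i$. This is the usual two-share secret sharing. In the state $x^*=(3,\dots,3)$, bank I stores start in some fixed way and bank II is zero. Round $j=1,2,\dots$ has six stages, in which registers are treated in a fixed order:
\begin{enumerate}
\item write $\sigma_j$ into bank II, with fresh uniform signs $\eta_i$;
\item erase bank I;
\item write $\sigma_j$ into bank I, with fresh uniform signs;
\item erase bank II;
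\item make one move across the arrival link;
\item make one move across the clock link.
\end{enumerate}
The move in stage 6 has rate $r(\sigma_j)$, and every other move has total rate $2$. In stages 1 and 3, each value is drawn from its conditional law given the vector in the other bank, the flag, and the values already written in that stage. A run with flag $0$ begins at $x^*$. A run with flag $1$ begins at $x^*+e_1$, and we regard it as having had one extra arrival.

These rules define rational rates that depend only on the population. Indeed, by \eqref{eq:balance} the population determines $F$ up to a constant added to all coordinates. It therefore determines the register values, the difference $F_{0,1}-F_{n,0}$, and $\sum_{\ell\ne(0,1)}F_\ell$ modulo $n$. This residue gives the position within the round, except that it does not separate stages 5 and 6. During the first stage of the first round, which is recognized by start in bank I, the flag is $F_{0,1}-F_{n,0}$. Afterwards it can be read from a bank. Stage 5 has been completed exactly when $F_{0,1}-F_{n,0}=\varphi+1$.

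During round $j+1$, each register has made between $2j$ and $2j+2$ moves, and $|F_\ell-F_{\ell^*}|\le2$. So all flows lie in $[j-1,j+2]$, and the population stays in $\{0,\dots,6\}^n$.

Let $X$ have these rates at all states visited by runs with either flag, and zero rates elsewhere. Let $X'$ have, in addition, arrivals at rate $1$ in state $x^*$. No transition leads into $x^*$, so the two networks have the same law from every other initial state. It suffices to start both at $x^*$.

Then $X$ has flag $0$. The network $X'$ has flag $1$ if the extra arrival precedes the first regular move, which happens with probability $1/3$. In both networks the number $Z(t)$ of regular moves is the same function of $a$, $\chi$ and an i.i.d.\ sequence of exponential variables, and it is increasing in $\chi$. The flag of $X'$ depends only on the first of these variables and on the clock of the extra arrival. We show that \eqref{eq:concl} holds if and only if $p(a)\le1/20$ for all $a$.

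\emph{Sufficiency.}
If $p\le1/20$, use the same word and the same exponential variables in both networks, and choose $\chi\le\chi'$. Then $Z\le Z'$, which orders the flows on the clock link and on the arrival link. The values written into any one register are i.i.d.\ uniform signs, independent of the flag, the hidden chain and the exponential variables. The flow on a link of that register is a fixed function of these signs and of $Z(t)$, increasing in the latter. Using the same signs in both networks orders this flow too. The coupling depends on the link, which \eqref{eq:concl} permits.

\emph{Necessity.}
Take an ordered coupling of the two flows on the clock link. Their final values satisfy $1+2k+\chi\le1+2k'+\chi'$, so $k\le k'$. As $k$ and $k'$ have the same law, $k=k'$ almost surely, and then $\chi\le\chi'$. The first $1+2k$ jump times are ordered, and jointly with $k$ they have the same law in both networks. Hence they too coincide almost surely.

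Given $a$, the $2k$ gaps between these times are independent of the flag and of $\chi$. Their density $f_a$ is a product of factors $f_1$ and $f_2$, where $f_r$ is the density of the sum of $n$ independent exponentials of rate $2$ and one of rate $r$. Words of equal length are equally likely. Comparing the probabilities of $\chi=1$ and $\chi'=1$, jointly with $k$ and the gaps, we obtain
\[
 \sum_{a\in\{0,1\}^k}\bigl(\tfrac1{20}-p(a)\bigr)f_a\ge0
\]
almost everywhere on $(0,\infty)^{2k}$, and so everywhere by continuity. Fix $a$, and evaluate the sum at the point with coordinate $t$ where $a$ emits speed $1$, and coordinate $1$ where it emits speed $2$. For another word $\tilde a$ of length $k$, the ratio $f_{\tilde a}/f_a$ at this point is a positive power of $f_2(t)f_1(1)/(f_1(t)f_2(1))$. This tends to zero as $t\to\infty$, since $f_1(t)\sim2^ne^{-t}$ and $f_2(t)=2^{n+1}t^ne^{-2t}/n!$. Hence $p(a)\le1/20$.
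\end{proof}

\section{Application: An upper bound for a tandem queue}\label{sec:app}

Let $X$ be the original system of Section~\ref{sec:example} and $X'$ the balanced one. The transitions of $X$, all of rate one, are $00\to10\to01$, $01\to00$ and $01\to11\to10$. The process $X'$ runs through the cycle $00\to10\to01\to00$. The throughputs are $2/5$ and $1/3$, with ratio $6/5$.

Give weight one to the link $(1,2)$. The eigenvalue equations show that $u=\Lambda(\theta)>-1$ solves
\[
 (1+u)^2(1+u/2)=e^\theta,\qquad\text{while}\qquad\Lambda'(\theta)=e^{\theta/3}-1 .
\]
As $\theta\to\infty$ we have $\Lambda/\Lambda'\to2^{1/3}$. For $c=2^{1/3}$,
\[
 e^\theta-(1+u/c)^3=u\left[\left(\tfrac52-\tfrac3c\right)+\left(2-\tfrac3{c^2}\right)u\right].
\]
The bracket is positive for $u>-1$, because $\frac52-\frac3c>0.118$ and $0<2-\frac3{c^2}<0.111$. Thus $|\Lambda|\le c|\Lambda'|$, and $c_*=2^{1/3}$. By Corollary~\ref{cor:line}, at any greater speed the balanced model bounds all three flows of the stationary original system, jointly and pathwise, from a deterministic time on. At any smaller speed it bounds none of them.

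No Markov coupling of the state--flow processes gives such a bound at a speed $c<2$, even with an additive constant. From every joint state, the next transition includes a jump of $X$ with positive probability, and it includes at most one jump of $X'$. In state $01$ the jump rate of $X$ is $2>c$, so $X$ jumps alone with positive probability. As $X$ visits $01$ at every third jump, its total number of jumps exceeds that of $X'$ by any given amount with positive probability.

This example is small enough to be handled by regeneration, and it serves to separate the three thresholds $6/5$, $2^{1/3}$ and $2$. Corollary~\ref{cor:line} applies equally to all finite buffer sizes and rates for which both systems are irreducible.

\section{Conclusions}

Cut conditions order flows from time zero on arbitrary graphs. For finite irreducible networks, one eigenvalue ratio determines whether counting flows are ordered up to a constant, except in the critical case. For general finite linear networks, no decidable condition is equivalent to the exact ordering \eqref{eq:concl}. The first two results complement each other, and neither contains the other.

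This paper does not settle (i) the critical speed $c=c_*$, (ii) good bounds on $K$ and $t_0$, (iii) joint ordering of several flows without monotonicity in branching networks, or (iv) whether \eqref{eq:concl} remains undecidable for irreducible networks.

\end{document}
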